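\documentclass[a4paper,12pt,leqno]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{indentfirst}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\Proof}{\noindent {\bf Proof: }\ }
\newcommand{\prob}{\mathrm{Prob}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cG}{\mathcal{G}}

\title{Consistency and inconsistency of constrained MLE for finite
location-scale mixtures when the kernel has a given modulus of continuity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study maximum likelihood estimation of univariate location-scale
mixtures with a fixed number $M\ge2$ of components, whose scales are
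required to be at least $c_n\to0$. We give a necessary and sufficient
condition on $c_n$ for strong consistency to hold for all kernels with
finite entropy and a given modulus of continuity. For Lipschitz kernels
the condition is $\log(1/c_n)=o(n)$. For the modulus
$(\log(1/h))^{-\gamma}$ it is $c_n(n\log\log n)^{\gamma}\to\infty$.
Every number in $(0,1)$ is the critical value of $d$ in
$c_n=\exp(-n^d)$ for some smooth kernel. Moreover, for every $c_n\to0$
there is a smooth kernel of size $O(1/|x|)$, with sub-Gaussian tail
probabilities, for which the estimator is inconsistent at some true
parameter.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Let $g$ be a probability density on the line, which we call the kernel,
and suppose that we fit the two-component model
$$
 (1-\alpha)\,g(x)+\frac{\alpha}{b}\,g\Bigl(\frac{x-a}{b}\Bigr)
$$
to a sample $x_1,\ldots,x_n$. If $g(0)>0$, the choice $a=x_1$,
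$b\downarrow0$ makes the likelihood unbounded, so we impose $b\ge c_n$.
A component on $x_1$ then adds about $\log(1/c_n)$ to the log
likelihood, while giving up a true component costs a multiple of $n$.
This suggests that any $c_n\to0$ with $\log(1/c_n)=o(n)$ is safe.

Tanaka and Takemura (2005) proved that the maximum likelihood estimator
(MLE) for uniform mixtures of known order is indeed strongly consistent
when $c_n=\exp(-n^d)$, $0<d<1$. They also observed that a component on one
observation destroys consistency when $c_n$ is superexponentially small.
In their Section 4 they anticipated an extension to other kernels, and in
particular to Lipschitz ones. The question of this paper is how far that
extension can go.

Tanaka and Takemura (2006) obtained the rate $\exp(-n^d)$ under Wald-type
regularity conditions and the pointwise bound
\begin{equation}
 g(x)\le\min(v_0,\,v_1|x|^{-\beta}),\qquad \beta>1 .
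 \label{eq:envelope}
\end{equation}
The same bound is assumed by Tanaka (2009), who treats penalties and,
for $\beta>2$, the ratio constraint of Hathaway (1985). It is also
assumed by Liu, Li, Liu and Pu (2019), who treat a common scale. For
penalized normal mixtures see Chen, Tan and Zhang (2008). A Lipschitz
density need not satisfy (\ref{eq:envelope}). To our knowledge, the
component on one observation has remained the only known limit on how
fast $c_n$ may decrease.

There is a second obstruction. With $b=c_n$, the data are compared with
the part of $g$ at distance about $1/c_n$ from the origin, magnified by
$1/c_n$. Suppose that $g$ has narrow teeth of height about $c_n$ there.
They may carry almost no probability, and yet one value of $a$ may put a
positive fraction of the sample on top of them. The modulus of continuity
of $g$ limits how narrow the teeth can be, and hence how many observations
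they can catch.

We show that this obstruction determines the answer. For each modulus of
continuity we give an integral test on $c_n$ which is necessary and
sufficient for consistency throughout the corresponding class of kernels
with finite entropy. The test confirms the expectation of Tanaka and
Takemura for Lipschitz kernels with finite entropy, without
(\ref{eq:envelope}). For weaker moduli the critical rate can be
$\exp(-n^\gamma)$ with any $0<\gamma<1$, or $(n\log\log n)^{-\gamma}$
with any $\gamma>0$. We also show that the tail bound in
(\ref{eq:envelope}) can be relaxed to $o(1/|x|)$, whereas no sequence
$c_n\to0$ works for all smooth kernels of size $O(1/|x|)$.

Section \ref{sec:prelim} fixes the notions of consistency and failure.
The results are stated in Section \ref{sec:main} and discussed in Section
\ref{sec:disc}. Appendix \ref{sec:upper} proves the consistency
statements, and Appendix \ref{sec:lower} constructs the examples.

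\section{Preliminaries on mixtures and strong consistency}
\label{sec:prelim}

Write $g_{a,b}(x)=b^{-1}g((x-a)/b)$. A mixture with $M$ components is
$$
 f(x;\theta)=\sum_{m=1}^M\alpha_m g_{a_m,b_m}(x),\qquad
 \theta=(\alpha_m,a_m,b_m)_{m=1}^M .
$$
The parameter space $\Theta\subset\real^{3M}$ is given by $\alpha_m\ge0$,
$\sum_m\alpha_m=1$ and $b_m>0$. Throughout, $M$ is fixed, $\{c_n\}$ is a
sequence of positive numbers tending to zero, and
$$
 \Theta_n=\{\theta\in\Theta\mid b_m\ge c_n,\ m=1,\ldots,M\}.
$$
The observations are independent with density $f_0=f(\cdot\,;\theta_0)$,
and $E_0$ denotes expectation under $f_0$. The probability space is taken
to be complete. The MLE maximizes
$\ell_n(\theta)=\sum_{i=1}^n\log f(x_i;\theta)$ over $\Theta_n$.

The {\em order} of a mixture density, or of its parameter, is the least
number of components needed to represent it. We do not assume
identifiability. Following Redner (1981), we measure the distance to the
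set
$$
 T_0=\{\theta\in\Theta\mid f(\cdot\,;\theta)=f_0\ \mbox{almost everywhere}\}.
$$
Two conditions on the kernel will be used.
\begin{description}
 \item[Condition 1.] $g$ is a bounded Borel function, is continuous at
 almost every point, and tends to $0$ as $|x|\to\infty$.
 \item[Condition 2.] $g$ has finite entropy: $\int g|\log g|\,dx<\infty$.
\end{description}
Together they give $E_0|\log f_0|<\infty$, because $f_0$ is bounded and
dominates each of its weighted components. If $g$ is continuous and
satisfies Condition 1, the MLE exists. Indeed, a component with $b\ge c_n$
and $|a|+b\to\infty$ tends to zero at every observation.

\begin{definition}
\label{def:cons}
The MLE is {\em strongly consistent} at $\theta_0$ if the following holds
with probability one. Every sequence $\theta_n\in\Theta_n$ with
$$
 \liminf_{n\to\infty}n^{-1}\{\ell_n(\theta_n)-\ell_n(\theta_0)\}\ge0
$$
satisfies $\|f(\cdot\,;\theta_n)-f_0\|_1\to0$, and also
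$\dist(\theta_n,T_0)\to0$ if $\theta_0$ has order $M$.
\end{definition}

\begin{definition}
\label{def:fail}
Let $\theta_0$ have order $M$. The MLE {\em fails} at $\theta_0$ if there
are $\rho>0$ and nonrandom $n_1<n_2<\cdots$ with the following property.
With probability one, for all large $k$, every maximizer $\theta$ of
$\ell_{n_k}$ over $\Theta_{n_k}$ satisfies
$\|f(\cdot\,;\theta)-f_0\|_1\ge\rho$ and $\dist(\theta,T_0)\ge\rho$.
\end{definition}

Failure excludes even convergence in probability, both for the density
and for the parameter. All kernels for which we prove failure are
continuous and satisfy Condition 1, so the maximizers exist.

We need the following standard uniform law of large numbers. It comes from
the covering argument of Wald (1949), applied to upper and lower
envelopes. See also Tauchen (1985).

\begin{thm}
\label{thm:ulln}
Let $\Gamma$ be a compact subset of a Euclidean space and let $F(x,t)$ be
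a bounded Borel function on $\real\times\Gamma$. Suppose that, for each
$t$, the function $F(x,\cdot)$ is continuous at $t$ for almost every $x$.
Then $E_0F(x,t)$ is continuous in $t$, and almost surely
$n^{-1}\sum_{i=1}^nF(x_i,t)\to E_0F(x,t)$ uniformly on $\Gamma$.
\end{thm}

\section{Main results}
\label{sec:main}

A {\em modulus} is a continuous, concave, strictly increasing function
$\omega$ on $[0,1]$ with $\omega(0)=0$ and $\omega(1)=1$. Consider the
kernels which satisfy, for some constant $C$,
\begin{equation}
 |g(x)-g(x')|\le C\omega(|x-x'|)\qquad\mbox{whenever }|x-x'|\le1 .
 \label{eq:mod}
\end{equation}
Let $\cG(\omega,0)$ consist of those with finite entropy. For $p>0$, let
$\cG(\omega,p)$ consist of those with $\int|x|^pg(x)\,dx<\infty$. A
uniformly continuous density is bounded and vanishes at infinity, and a
bounded density with a finite moment of positive order has finite entropy.
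Hence all these kernels satisfy Conditions 1 and 2.

For $0<v\le1$ and $0<y<e^{-e}$ define
$$
 H(v)=\log\frac1{\omega^{-1}(v)},\qquad
 L(y)=\begin{cases}\log\log(1/y),&p=0,\\[2pt]
 \frac12\log(1/y),&p>0,\end{cases}
$$
and
\begin{equation}
 \Phi(y)=\frac1{L(y)}\int_0^{L(y)}H(ye^t)\,dt .
 \label{eq:Phi}
\end{equation}
The function $H$ is decreasing, and $H(v)\ge\log(1/v)$ by concavity.
Also $ye^{L(y)}$ is increasing and is at most $\sqrt y$. Therefore $\Phi$
is nonincreasing and
\begin{equation}
 \tfrac12\log(1/y)\le H(\sqrt y)\le\Phi(y)\le H(y).
 \label{eq:Phibounds}
\end{equation}

\begin{thm}
\label{thm:main}
Let $\omega$ be a modulus, $p\ge0$ and $M\ge2$.
\begin{itemize}
\item[{\rm(a)}] If
\begin{equation}
 \Phi(\delta c_n)=o(n)\qquad\mbox{for every }\delta>0,
 \label{eq:test}
\end{equation}
then for every $g\in\cG(\omega,p)$ the MLE is strongly consistent at every
$\theta_0\in\Theta$.
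\item[{\rm(b)}] If {\rm(\ref{eq:test})} does not hold, then there is a
positive $C^\infty$ kernel $g\in\cG(\omega,p)$ for which the MLE fails at
some $\theta_0$ of order $M$.
\end{itemize}
\end{thm}

Table \ref{tab} evaluates the test for three families. Each modulus is
given by the formula near $0$ and is continued linearly to the point
$(1,1)$. For small $v$, the function $H(v)$ is respectively
$\gamma^{-1}\log(1/v)$, $(\log(1/v))^{1/\gamma}$ and $v^{-1/\gamma}$. The
first two rows follow from (\ref{eq:Phibounds}). In the third row
$\Phi(y)\sim\gamma y^{-1/\gamma}/L(y)$.

\begin{table}[htbp]
\caption{The condition for consistency throughout $\cG(\omega,p)$}
\label{tab}
\begin{center}
\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|}\hline
 $\omega(h)$ near $0$ & finite entropy ($p=0$) & a moment ($p>0$)\\ \hline
 $h^\gamma$, \ $0<\gamma\le1$
 & $\log(1/c_n)=o(n)$ & $\log(1/c_n)=o(n)$\\ \hline
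 $e^{-(\log(1/h))^\gamma}$, \ $0<\gamma<1$
 & $\log(1/c_n)=o(n^\gamma)$ & $\log(1/c_n)=o(n^\gamma)$\\ \hline
 $(\log(1/h))^{-\gamma}$, \ $\gamma>0$
 & $c_n(n\log\log n)^\gamma\to\infty$
 & $c_n(n\log n)^\gamma\to\infty$\\ \hline
\end{tabular}
\end{center}
\end{table}

The exponent in the second row is attained by a single kernel, at all true
parameters of order $M$ at once.

\begin{thm}
\label{thm:exponent}
Let $0<\gamma<1$ and $p>0$. There is a positive, uniformly continuous
$C^\infty$ kernel with a finite $p$-th moment such that the following holds
for every $M\ge2$, every $\theta_0$ of order $M$ and every $c_0>0$. With
$c_n=c_0\exp(-n^d)$, the MLE is strongly consistent at $\theta_0$ if
$0<d<\gamma$, and fails at $\theta_0$ if $d>\gamma$.
\end{thm}

When no modulus is prescribed, the boundary lies between tails of size
$o(1/|x|)$ and $O(1/|x|)$.

\begin{thm}
\label{thm:tail}
Let $M\ge2$.
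\begin{itemize}
\item[{\rm(a)}] Suppose that $g$ satisfies {\rm Conditions 1 and 2} and
$g(x)=o(1/|x|)$ as $|x|\to\infty$. If $\log(1/c_n)=o(n)$, then the MLE is
strongly consistent at every $\theta_0\in\Theta$.
\item[{\rm(b)}] For every sequence $c_n\to0$ there is a positive $C^\infty$
kernel with $g(x)=O(1/|x|)$ and $\int e^{x^2/4}g(x)\,dx<\infty$ for which
the MLE fails at some $\theta_0$ of order $M$.
\item[{\rm(c)}] Let $V(x)\to\infty$ as $|x|\to\infty$. If the bound in
{\rm(b)} is replaced by $g(x)=O(V(x)/|x|)$, the kernel can be chosen so that
the MLE fails at every $\theta_0$ of order $M$.
\end{itemize}
\end{thm}

Part (a) includes the uniform kernel. The kernels in (b) and (c) satisfy
Conditions 1 and 2.

The next proposition shows that finite entropy cannot be omitted from
Theorem \ref{thm:main}(a) with $p=0$ or from Theorem \ref{thm:tail}(a).
In particular, Lipschitz continuity alone is not enough.

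\begin{prop}
Let $g(x)=1/\{2(e+|x|)\log^2(e+|x|)\}$, a symmetric unimodal Lipschitz
density. For every $c_n\to0$, $M\ge2$ and $\theta_0$ of order $M$, the MLE
is not strongly consistent at $\theta_0$.
\end{prop}

\Proof
The ratio $g_{a,b}/g$ is bounded away from $0$ and $\infty$, uniformly for
$(a,b)$ in a compact subset of $\real\times(0,\infty)$. Hence
$\ell_n(\theta)-\ell_n(\theta_0)=O(n)$ uniformly on each compact
$\Gamma\subset\Theta$. For the mixture $\frac12g+\frac12g_{x_n,1}$ this
difference is at least $\log|x_n|-O(n)$. Since $\prob(\log|x_n|>t)$ is of
order $1/t$, the second Borel--Cantelli lemma gives
$\limsup n^{-1}\log|x_n|=\infty$ almost surely. Thus the MLE lies outside
$\Gamma$ infinitely often. Lemma \ref{lem:compact}(ii) below completes
the proof.
\qed

\section{Some discussions}
\label{sec:disc}

The form of (\ref{eq:Phi}) can be read off from the construction. Teeth of
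height $c_ne^t$ can be as narrow as $\exp\{-H(c_ne^t)\}$. To keep the
entropy or the moment finite, the teeth may occupy only a fraction
$e^{-AL}$ of their region, where $L=L(c_n)$ and $A$ is a constant. Each
observation which is caught then shrinks the interval of available
locations $a$ by that factor. So about $H(c_ne^t)/(AL)$ observations can be
caught at height $c_ne^t$ or more, and integration over $t$ gives a gain of
about $\Phi(c_n)/A$. The iterated logarithm in Table \ref{tab} is therefore
due to the finiteness of the entropy.

Theorem \ref{thm:tail}(b) also applies to the other usual remedies for the
unbounded likelihood. The competing mixture in its proof has $M-1$ fixed
scales and one scale equal to $c_n$. At the sample sizes $n_k$, it beats all
parameters near $T_0$ by a positive multiple of $n$ in log likelihood.
Given a ratio constraint $\min_mb_m/\max_mb_m\ge r_n$ with $0<r_n\to0$,
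take $c_n=\sqrt{r_n}$. The competitor then satisfies the constraint for
large $n$. Given a penalty $\sum_m\mathrm{pen}_n(b_m)$ with
$0\le\mathrm{pen}_n(b)=o(n)$ for each fixed $b$, a diagonal argument gives
$c_n\to0$ with $\mathrm{pen}_n(c_n)=o(n)$. The competitor is then penalized
by only $o(n)$. Each such estimator is therefore inconsistent for some
kernel as in Theorem \ref{thm:tail}(b).

The necessity in Theorem \ref{thm:main} concerns the class $\cG(\omega,p)$
as a whole. An individual kernel may allow much smaller bounds, as Theorem
\ref{thm:tail}(a) shows. Our examples with $\log(1/c_n)=o(n)$ have
oscillating tails, and failure is proved along a subsequence of sample
sizes. We do not have a necessary and sufficient condition for a single
arbitrary kernel.

\appendix
\section{Appendix : Proof of the strong consistency}
\label{sec:upper}

Here we prove Theorems \ref{thm:main}(a) and \ref{thm:tail}(a). We first
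reduce both to a bound for one narrow component. Condition 1 is assumed
throughout, $u_0=\sup f_0$, and $|\cdot|$ applied to a set is Lebesgue
measure. For a Borel function $h\ge0$ put $h_{a,b}(x)=b^{-1}h((x-a)/b)$ and
$W_h(y)=y\,|\{h>y\}|$. Then
\begin{equation}
 |\{h_{a,b}>t\}|=W_h(tb)/t .
 \label{eq:W}
\end{equation}
Since $W_g(y)\le\int\min(g,y)\,dx$, we have $W_g\le1$ and $W_g(y)\to0$ as
$y\to0$.

Every sequence in $\Theta$ has a subsequence along which the weights
converge and each component is of one of three types:
\begin{itemize}
\item[(I)] $(a_m,b_m)$ converges in $\real\times(0,\infty)$;
\item[(II)] $b_m\to0$;
\item[(III)] $b_m\to\infty$, or $b_m$ has a finite positive limit and
$|a_m|\to\infty$.
\end{itemize}
The weighted sum of the components of type I converges in $L^1$ to a
subprobability density, which we denote by $\bar f$. Components of type II
tend to zero in measure by (\ref{eq:W}). Components of type III are
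uniformly bounded and tend to zero uniformly on bounded sets.

\begin{lem}
\label{lem:compact}
{\rm(i)} The mixture densities of order at most $M-1$ form a closed subset
of $L^1$.

{\rm(ii)} If $\theta_0$ has order $M$, there are $\rho>0$ and a compact
$\Gamma\subset\Theta$ which contains every $\theta$ with
$\|f(\cdot\,;\theta)-f_0\|_1<\rho$ or $\dist(\theta,T_0)<\rho$.
\end{lem}

\Proof
If $f(\cdot\,;\theta_k)\to f$ in $L^1$, then $f=\bar f$ along a subsequence
as above, and the limiting weights of type I sum to one. With $M-1$ in
place of $M$ this proves (i). If $f=f_0$ has order $M$, all components must
be of type I, so $\theta_k$ has a limit point in $\Theta$. Hence the
parameters in some $L^1$ neighborhood of $f_0$ lie in a compact set. This
set contains $T_0$, and a small neighborhood of it in $\Theta$ is again
relatively compact.
\qed

\medskip
The next lemma follows the compactification method of Wald (1949) and
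Kiefer and Wolfowitz (1956).

\begin{lem}
\label{lem:reduce}
Under {\rm Conditions 1 and 2}, the MLE is strongly consistent at
$\theta_0$ if, almost surely,
\begin{equation}
 \lim_{r\downarrow0}\ \limsup_{n\to\infty}\
 \sup_{a\in\real,\ c_n\le b\le r}\
 \frac1n\sum_{i=1}^n\log\{1+g_{a,b}(x_i)\}=0 .
 \label{eq:goal}
\end{equation}
\end{lem}

\Proof
Apply Theorem \ref{thm:ulln} to $\log(\tau+\sum_m\alpha_mg_{a_m,b_m})$ for
rational $\tau\in(0,1]$. Here $\alpha_m\ge0$, $\sum_m\alpha_m\le1$, and the
$(a_m,b_m)$ range over one of countably many compact sets exhausting
$\real\times(0,\infty)$. We work on the event where all these uniform laws,
the Glivenko--Cantelli theorem and (\ref{eq:goal}) hold.

Let $\theta_n$ be as in Definition \ref{def:cons}. From an arbitrary
subsequence extract a further one with components of types I--III, and let
$\bar f_n$ be the weighted sum of those of type I. Since
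$1+t/\tau\le(1+t)^{1/\tau}$ for $t\ge0$,
$$
 \log f(x;\theta_n)\le\log\{\tau+\bar f_n(x)\}
 +\frac1\tau\sum_{m\ \mathrm{of\ type\ II,\,III}}
 \log\{1+g_{a_m,b_m}(x)\}.
$$
The sample mean of each term in the last sum tends to zero. For type II
this is (\ref{eq:goal}), and for type III it follows from the tightness of
the empirical distributions. Hence $E_0\log f_0\le E_0\log(\tau+\bar f)$.
Letting $\tau\downarrow0$ gives $E_0\log(\bar f/f_0)\ge0$. As
$\int\bar f\le1$, Jensen's inequality forces $\bar f=f_0$ almost everywhere.

The weights of types II and III therefore tend to zero, and
$f(\cdot\,;\theta_n)\to f_0$ in $L^1$ along the subsequence. If $\theta_0$
has order $M$, all components are of type I and the subsequence converges
to a point of $T_0$.
\qed

\medskip
It remains to prove (\ref{eq:goal}). Like Tanaka and Takemura (2005, 2006),
we approximate by step functions and count observations. Our step
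functions may have very many steps, spread over a region of unknown size,
so we need a bound which depends only on the logarithm of their number.

A {\em step function with $N$ knots}, $N\ge1$, will mean a nonnegative
upper semicontinuous function which, for some $t_1<\cdots<t_N$, is constant
on each $(t_j,t_{j+1})$ and vanishes outside $[t_1,t_N]$. The proof of the
next lemma uses the idea of sample compression (see Floyd and Warmuth
(1995)): an optimal $(a,b)$ is determined by two observations and two knots.

\begin{lem}
\label{lem:max}
Let $\psi$ be a step function with $N$ knots and let $\beta>0$. Put
$$
 Z=\sup\sum_{i=1}^n\psi\Bigl(\frac{x_i-a}b\Bigr),\qquad
 \mu=\sup E_0\exp\psi\Bigl(\frac{x-a}b\Bigr),
$$
where both suprema are over $a\in\real$ and $\beta\le b\le2\beta$. Then
$$
 E_0e^Z\le3(nN)^2e^{2\max\psi}\mu^n .
$$
\end{lem}

\Proof
In the $(a,b)$-plane, the $nN$ lines $a+bt_j=x_i$ and the lines $b=\beta$,
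$b=2\beta$ cut the strip into finitely many relatively open convex faces.
The sum defining $Z$ is constant on each face. The closure of a face lies
in the strip and on one side of a non-horizontal line. It thus contains no
whole line, and so it has a vertex. By upper semicontinuity, $Z$ is attained
at a vertex.

A vertex is the intersection of one of at most $3(nN)^2$ pairs of
non-parallel lines. For a fixed pair, the intersection depends on at most
two observations. Condition on these, and suppose that the intersection
lies in the strip. They contribute at most $2\max\psi$ to the sum, and each
other observation contributes independently a factor at most $\mu$ to its
exponential moment. Since $\mu\ge1$, summing over the pairs proves the lemma.
\qed

\medskip
Suppose that for each large $n$ we are given at most $n^2$ nonrandom pairs
$(\psi,\beta)$. By Markov's inequality, each pair violates
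\begin{equation}
 Z\le n(\mu-1)+2\log N+2\max\psi+7\log n
 \label{eq:max}
\end{equation}
with probability at most $3n^{-5}$. By the Borel--Cantelli lemma, almost
surely all the pairs satisfy (\ref{eq:max}) for all large $n$.

We apply this first with square-root moments, as is usual for sieve
estimators (see Wong and Shen (1995)).

\begin{lem}
\label{lem:top}
Let $h\ge0$ be such that $W_h$ is bounded and $W_h(y)\to0$ as $y\to0$. Then
$$
 e_h(r):=\sup_{a\in\real,\ 0<b\le2r}E_0\sqrt{h_{a,b}(x)}\to0
 \qquad(r\downarrow0).
$$
Let $G\le h$ almost everywhere be a step function with $N$ knots, and let
$c_n\le\beta\le r$. If {\rm(\ref{eq:max})} holds for
$\psi=\frac12\log(1+2G/\beta)$, then for all $a$ and all
$b\in[\beta,2\beta]$, with $z_i=(x_i-a)/b$,
\begin{equation}
\begin{split}
 \sum_{i=1}^n\log\Bigl\{1+\frac{2G(z_i)}\beta\Bigr\}
 \le{}&4n\,e_h(r)+4\log N\\
 &+2\log\Bigl(1+\frac{2\max G}{c_n}\Bigr)+14\log n .
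\end{split}
\label{eq:top}
\end{equation}
\end{lem}

\Proof
By (\ref{eq:W}),
$$
 E_0\sqrt{h_{a,b}(x)}\le\int_0^\infty
 \min\Bigl\{1,\frac{u_0W_h(tb)}t\Bigr\}\frac{dt}{2\sqrt t},
$$
which tends to zero with $b$ by dominated convergence. For
$b\in[\beta,2\beta]$ we have
$\exp\psi((x-a)/b)\le1+2\sqrt{h_{a,b}(x)}$ almost everywhere. Hence
$\mu-1\le2e_h(r)$, and (\ref{eq:top}) is twice (\ref{eq:max}).
\qed

\medskip
In both proofs below, $[c_n,r]$ is covered by the intervals
$[\beta,2\beta]$ with $\beta=2^kc_n\le r$, $k=0,1,\ldots$. There are $o(n)$
of them when $\log(1/c_n)=o(n)$. The auxiliary numbers $\delta$ and $r$ are
taken to be rational.

\bigskip
\noindent{\bf Proof of Theorem \ref{thm:tail}(a): }
Let $h(z)=\sup_{|z'|\ge|z|}g(z')$. Then $|z|h(z)$ is bounded and tends to
zero at infinity. For every $R\ge0$,
$$
 W_h(y)\le2\max\Bigl\{yR,\ \sup_{|z|>R}|z|h(z)\Bigr\},
$$
so Lemma \ref{lem:top} applies to $h$. Fix $\delta>0$, put $y=\delta c_n$,
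and let $G=y\sum_{j\ge1}\ind_{A_j}$, where $A_j$ is the closure of the
interval $\{h>jy\}$. This is a step function with $O(1/y)$ knots and
$\max G\le\sup g$. It satisfies $h\le G+y$, and $G\le h$ except at finitely
many points. For $b\ge\beta\ge c_n$ and $z=(x-a)/b$,
$$
 \log\{1+g_{a,b}(x)\}\le\delta+\log\{1+2G(z)/\beta\}.
$$
By (\ref{eq:top}), the upper limit in $n$ in (\ref{eq:goal}) is at most
$\delta+4e_h(r)$. Let $r\downarrow0$ and then $\delta\downarrow0$.
\qed

\bigskip
\noindent{\bf Proof of Theorem \ref{thm:main}(a): }
By (\ref{eq:Phibounds}) and (\ref{eq:test}), $\log(1/c_n)=o(n)$. We may take
$C\ge2$ in (\ref{eq:mod}).

We first show that there are $C',\eta>0$ with
\begin{equation}
 W_g(y)\le C'e^{-2\eta L(y)},\qquad 0<y<e^{-e}.
 \label{eq:small}
\end{equation}
Let $p=0$. Since $s\log(1/s)$ increases on $(0,1/e)$ and
$|\{g>1/e\}|\le e$, we have
$W_g(y)\le\int g|\log g|\,dx/\log(1/y)+ey$. So $\eta=1/2$ will do. For
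$p>0$ we have $W_g(y)\le2Ry+R^{-p}\int|x|^pg\,dx$ for every $R>0$. The
choice $R=y^{-1/(1+p)}$ gives (\ref{eq:small}) with $\eta=p/(1+p)$.

Next we approximate $g$ at accuracy $v\in(0,1)$. Divide the line into
closed cells of length $\omega^{-1}(v)$, and keep those cells $I$ on which
$\min_Ig\ge Cv$. There are at most $1/\{Cv\,\omega^{-1}(v)\}$ of them. Let
$G_v$ be the maximum of $(\min_Ig)\ind_I$ over the kept cells, or zero if
there are none. Then $G_v$ is a step function with $N_v$ knots, and
\begin{equation}
 G_v\le g\le G_v+2Cv,\qquad \{G_v>0\}\subset\{g>v\},\qquad
 \log N_v\le2H(v).
 \label{eq:Gv}
\end{equation}

Fix $\delta\in(0,1)$ and $r<e^{-e}$. For each $\beta$ put
$$
 y=\delta\beta,\quad L=L(y),\quad J=\lfloor L\rfloor,\quad
 v_j=ye^j\quad(1\le j\le J).
$$
Then $1\le L(\delta r)\le L\le L(\delta c_n)=o(n)$ and $J\ge L/2$. Since $H$
and $\Phi$ are nonincreasing,
\begin{equation}
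 \sum_{j=1}^JH(v_j)\le L\,\Phi(\delta c_n),\qquad
 H(v_J)\le2\Phi(\delta c_n).
 \label{eq:Hsum}
\end{equation}

We claim that for $b\ge\beta$ and $z=(x-a)/b$,
\begin{equation}
 \log\{1+g_{a,b}(x)\}\le4eC\delta+\sum_{j=1}^J\ind\{G_{v_j}(z)>0\}
 +\log\Bigl\{1+\frac{2G_{v_J}(z)}\beta\Bigr\}.
 \label{eq:layers}
\end{equation}
Indeed, $g_{a,b}(x)\le g(z)/\beta$, and $g(z)>4Cv_j$ implies
$G_{v_j}(z)>g(z)/2$. If $g(z)>4Cv_J$, the last term alone suffices.
Otherwise let $l$ be the number of $j\le J$ with $g(z)>4Cv_j$. The middle
term is at least $l$, while $g(z)/\beta\le4C\delta e^{l+1}$. The left side
is then at most $l+\log(1+4eC\delta)$, which proves (\ref{eq:layers}).

For each $\beta$ we use (\ref{eq:max}) for the $J$ functions
$\psi=\eta L\,\ind\{G_{v_j}>0\}$ and for
$\psi=\frac12\log(1+2G_{v_J}/\beta)$. This makes $o(n^2)$ pairs in all. By
(\ref{eq:small}) and (\ref{eq:Gv}), for $b\le2\beta$,
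$$
 \prob\bigl(G_{v_j}((x-a)/b)>0\bigr)\le2u_0\beta\,|\{g>y\}|
 \le C_\delta e^{-2\eta L},\qquad C_\delta=2u_0C'/\delta .
$$
Thus $\mu-1\le C_\delta e^{-\eta L}$ for the first $J$ functions. Divide
(\ref{eq:max}) by $\eta L$, sum over $j$, and use (\ref{eq:Hsum}). For all
$a$ and all $b\in[\beta,2\beta]$ we obtain
$$
 \sum_{j=1}^J\sum_{i=1}^n\ind\{G_{v_j}(z_i)>0\}
 \le\frac{nC_\delta e^{-\eta L(\delta r)}+4\Phi(\delta c_n)+7\log n}{\eta}
 +2L(\delta c_n).
$$
By (\ref{eq:top}) with $h=g$, the last term of (\ref{eq:layers}) sums to at
most $4n\,e_g(r)+16\Phi(\delta c_n)+o(n)$, uniformly in $\beta$. In view of
(\ref{eq:test}), the upper limit in $n$ in (\ref{eq:goal}) is almost surely
at most
$$
 4eC\delta+\eta^{-1}C_\delta e^{-\eta L(\delta r)}+4e_g(r).
$$
Letting $r\downarrow0$ and then $\delta\downarrow0$ gives (\ref{eq:goal}).
\qed

\section{Appendix : Proof of the inconsistency}
\label{sec:lower}

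We first show that a gain of order $n$ from one narrow component causes
failure. We then build kernels which provide such a gain. In the first two
lemmas $M\ge2$, and $g$ is a positive continuous kernel which satisfies
Condition 1, $g\le u$ and
\begin{equation}
 \int g_{a,b}\,|\log g|\,dx<\infty\qquad\mbox{for all }a\in\real,\ b>0 .
 \label{eq:cross}
\end{equation}
Write $\mathrm{KL}(f,f')=\int f\log(f/f')\,dx$. For $0<\alpha<1$ define
$$
 Q_n=\sup_{a\in\real}\sum_{i=1}^n
 \log\Bigl\{1+\frac\alpha u\,g_{a,c_n}(x_i)\Bigr\}.
$$

\begin{lem}
\label{lem:fail}
Let $f_0$ have order $M$, and let $f_*$ be a mixture of order at most $M-1$
with $g/2\le f_*\le u$. Suppose that for some nonrandom $n_1<n_2<\cdots$,
almost surely,
$$
 \liminf_{k\to\infty}Q_{n_k}/n_k>\mathrm{KL}(f_0,f_*)-\log(1-\alpha).
$$
Then the MLE fails at $\theta_0$. It also fails under any positive lower
bounds on the scales which are eventually at most $c_n$.
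\end{lem}

\Proof
For large $n$ the mixtures $(1-\alpha)f_*+\alpha g_{a,c_n}$ satisfy the
constraint, and they are at least $(1-\alpha)f_*\cdot(1+\alpha
g_{a,c_n}/u)$. By the strong law, almost surely,
$$
 \liminf_{k\to\infty}\frac1{n_k}\sup_{\Theta_{n_k}}\ell_{n_k}>E_0\log f_0 .
$$
Smaller lower bounds only increase the supremum. On the other hand,
$\log t\le t-1$ gives, for every density $f$ and every $\tau>0$,
$$
 E_0\log(\tau+f)\le E_0\log(\tau+f_0)+1-\int\frac{f_0^2}{\tau+f_0}\,dx .
$$
The right side tends to $E_0\log f_0$ as $\tau\downarrow0$. Hence Theorem
\ref{thm:ulln} yields $\limsup n^{-1}\sup_\Gamma\ell_n\le E_0\log f_0$ almost
surely, where $\Gamma$ is the compact set of Lemma \ref{lem:compact}(ii).
For large $k$ no maximizer lies in $\Gamma$.
\qed

\begin{lem}
\label{lem:near}
For every $\epsilon>0$ there are a mixture $f_0$ of order $M$ and a mixture
$f_*$ of order at most $M-1$, both lying between $g/2$ and $u$, with
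$\mathrm{KL}(f_0,f_*)<\epsilon$.
\end{lem}

\Proof
We first show that
$$
 F_R=\frac12g+\frac1{2(M-1)}\sum_{m=1}^{M-1}g_{mR,1}
$$
has order $M$ for large $R$. On each of the $M$ intervals $[mR,mR+1]$,
$0\le m<M$, it exceeds $\nu=\min_{[0,1]}g/(4M)$. Suppose that it has a
representation with $M-1$ components. Then in each interval some component
exceeds $\nu$ on a set of measure at least $1/M$, and one component
$g_{a,b}$ does so in two intervals. For this component $b\le u/\nu$. Also
$W_g(\nu b)\ge\nu/M$ by (\ref{eq:W}), so $b\ge b_*$ for some $b_*>0$
independent of $R$. The set $\{g_{a,b}>\nu\}\subset a+b\{g>\nu b_*\}$ then
has diameter bounded independently of $R$. But its diameter is at least
$R-1$, a contradiction for large $R$.

Fix such an $R$ and put $f^{(t)}=(1-t)g+tF_R$ for $0\le t\le1$. These
mixtures lie between $g/2$ and $u$. By Lemma \ref{lem:compact}(i) there is a
largest $t_*$ for which $f_*=f^{(t_*)}$ has order at most $M-1$, and
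$t_*<1$. For $t>t_*$ the order of $f^{(t)}$ is $M$, and by convexity
$$
 \mathrm{KL}(f^{(t)},f_*)\le\frac{t-t_*}{1-t_*}\,\mathrm{KL}(F_R,f_*).
$$
The last divergence is finite by (\ref{eq:cross}). Take $f_0=f^{(t)}$ with
$t$ close to $t_*$.
\qed

\medskip
We now construct the teeth. For a sample size $n$ let
$$
 I_i=\Bigl[1+\frac{i-1}n,\ 1+\frac{i-1/2}n\Bigr],\qquad i=1,\ldots,n .
$$
The next lemma catches one point in each $I_i$ by choosing the successive
digits of a single location parameter. The same principle underlies the
familiar proof that the family $\sin(tx)$ has infinite VC dimension (see
Vapnik (1995)).

\begin{lem}
\label{lem:comb}
Let $c,q\in(0,1/6]$, $K_1,\ldots,K_n\in[0,K]$ and $w_i=q^i/n$. There is a
$C^\infty$ function $D\ge0$ with the following properties.
\begin{itemize}
\item[{\rm(i)}] $D$ is supported in $[1/(2c),3/c]$, $D\le cK$ and
$\int D\le6qK$.
\item[{\rm(ii)}] If $\omega$ is a modulus and $cK_i\le C\omega(w_i)$ for all
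$i$, then $D$ satisfies {\rm(\ref{eq:mod})} with the constant $C$.
\item[{\rm(iii)}] For any points $\xi_i\in I_i$, $1\le i\le n$, there is an
$a$ with $D_{a,c}(\xi_i)=K_i$ for all $i$.
\end{itemize}
\end{lem}

\Proof
Fix a $C^\infty$ function $\chi$ with $0\le\chi\le1$ and $|\chi'|\le1$,
equal to $1$ on $[-1,1]$ and to $0$ outside $(-3,3)$. Let $P_i$ be the set
of points of the lattice $w_{i-1}\mathbb Z$ within distance $1/n$ of the
interval $I_i/c$. Define
$$
 D(z)=\sum_{i=1}^n\sum_{\zeta\in P_i}cK_i\,
 \chi\Bigl(\frac{z-\zeta}{w_i}\Bigr).
$$
We call the summands teeth. No two teeth are positive at the same point.
For teeth with the same $i$, this is because $6w_i\le w_{i-1}$. For
different $i$, note that a tooth with index $i$ is positive only at distance
less than $3/(2n)$ from $I_i/c$, and that these intervals are at least
$1/(2nc)\ge3/n$ apart.

The first two assertions of (i) follow. Since $w_{i-1}\le1/n$, the set
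$P_i$ has at most $\{1/(2nc)+3/n\}/w_{i-1}\le1/(ncw_{i-1})$ points. A tooth
with index $i$ has integral at most $6cKw_i$. Hence $\int D\le6qK$.

Under the hypothesis of (ii), a tooth with index $i$ changes over a distance
$h\le1$ by at most $C\omega(w_i)\min(1,h/w_i)$. This is at most $C\omega(h)$,
as $\omega$ is concave and increasing. Since $D$ is the maximum of its
teeth, (ii) follows.

For (iii) put $s_0=0$, and choose $s_1,\ldots,s_n$ in turn so that
$$
 |s_i-s_{i-1}|\le w_{i-1}/2,\qquad
 \zeta_i:=\xi_i/c+s_i\in w_{i-1}\mathbb Z .
$$
Summing geometric series gives $|s_i|\le1/n$ and $|s_n-s_i|\le w_i$. Thus
$\zeta_i\in P_i$, and for $a=-cs_n$ the point $(\xi_i-a)/c$ is within $w_i$
of $\zeta_i$. The value of $D$ there is $cK_i$.
\qed

\medskip
All the kernels with teeth are assembled in the same way. Start from a
positive $C^\infty$ density $\varphi$ satisfying Condition 1 and a number
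$\alpha\in(0,1)$. Put
$$
 u=1+\sup\varphi,\qquad
 \kappa_0=1-\exp\Bigl(-\frac18\min_{[1,2]}\varphi\Bigr).
$$
For $k\ge1$ we shall choose increasing sample sizes $n_k$, ratios $q_k$ and
numbers $\lambda_{k,i}\ge0$, $1\le i\le n_k$, with sum $S_k>0$. Let $D_k$ be
the function of Lemma \ref{lem:comb} for
$$
 n=n_k,\quad c=c_{n_k},\quad q=q_k,\quad
 K_i=\frac u\alpha\,(e^{\lambda_{k,i}}-1),\quad K=\max_iK_i .
$$
We require that $c_{n_k},q_k\le1/6$, that the supports of the $D_k$ be
disjoint, and that
\begin{equation}
 \sup D_k\le2^{-k},\qquad \int D_k\le2^{-k-1},\qquad
 \max_i\lambda_{k,i}\le2^{-k}S_k .
 \label{eq:req}
\end{equation}
Then
\begin{equation}
 g=\Bigl(1-\sum_k\int D_k\Bigr)\varphi+\sum_kD_k
 \label{eq:g}
\end{equation}
is a $C^\infty$ density which satisfies Condition 1 and
$\varphi/2\le g\le u$.

\begin{lem}
\label{lem:assemble}
Suppose that the kernel {\rm(\ref{eq:g})} satisfies {\rm(\ref{eq:cross})},
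and let $M\ge2$.
\begin{itemize}
\item[{\rm(i)}] If $S_k\ge\sigma n_k$ for all $k$ and
$-\log(1-\alpha)=\kappa_0\sigma/4$, then the MLE fails at some $\theta_0$
of order $M$.
\item[{\rm(ii)}] If $S_k/n_k\to\infty$, then the MLE fails at every
$\theta_0$ of order $M$, also under any positive lower bounds which are
eventually at most $c_n$.
\end{itemize}
\end{lem}

\Proof
Let $f_0$ be any mixture and put
$\kappa=1-\exp(-\frac12\min_{[1,2]}f_0)>0$. For $n=n_k$, let $Y_i$ be the
indicator that $I_i$ contains an observation. Then $E_0Y_i\ge\kappa$. Apply
Lemma \ref{lem:comb}(iii), taking for $\xi_i$ an observation in $I_i$
whenever there is one. Since $g\ge D_k$, this gives
$$
 Q_{n_k}\ge\sum_i\lambda_{k,i}Y_i .
$$
The $Y_i$ have nonpositive covariances, because
$(1-s-t)^n\le(1-s)^n(1-t)^n$ for the probabilities $s,t$ of two disjoint
intervals. By Chebyshev's inequality and (\ref{eq:req}),
$$
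 \prob\Bigl(Q_{n_k}<\frac{\kappa S_k}2\Bigr)
 \le\frac{4\sum_i\lambda_{k,i}^2}{\kappa^2S_k^2}
 \le\frac{4\cdot2^{-k}}{\kappa^2}.
$$
Hence almost surely $Q_{n_k}\ge\kappa S_k/2$ for all large $k$.

Part (ii) now follows from Lemma \ref{lem:fail} with $f_*=g$. For (i), take
$f_0$ and $f_*$ from Lemma \ref{lem:near} with $\epsilon=\kappa_0\sigma/4$.
Then $f_0\ge\varphi/4$, so $\kappa\ge\kappa_0$, and Lemma \ref{lem:fail}
applies again.
\qed

\bigskip
\noindent{\bf Proof of Theorem \ref{thm:main}(b): }
Let $\varphi$ be the density proportional to $(1+x^2)^{-1-p/2}$. It is
Lipschitz and $\omega(h)\ge h$, so $\varphi\in\cG(\omega,p)$. Any density
$g$ with $\varphi/2\le g\le u$ has $|\log g(x)|=O(\log(2+|x|))$. It
therefore satisfies (\ref{eq:cross}), and has finite entropy, as soon as
$\int\log(2+|x|)\,g\,dx<\infty$.

Suppose first that $\log(1/c_n)\ge\epsilon n$ for some $\epsilon>0$ and
infinitely many $n$. Here we take $g=\varphi$ and use the one-point
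construction of Tanaka and Takemura (2005). The choice $a=x_1$ gives
$Q_n\ge\log\{\alpha g(0)/(uc_n)\}$. Take $-\log(1-\alpha)=\epsilon/2$, and
use Lemma \ref{lem:near} to make $\mathrm{KL}(f_0,f_*)<\epsilon/2$. Lemma
\ref{lem:fail} then shows that the MLE fails.

From now on $\log(1/c_n)=o(n)$. Since (\ref{eq:test}) does not hold, there
are $\delta,\epsilon>0$ with $\Phi(\delta c_n)\ge\epsilon n$ for all $n$ in
an infinite set $\mathcal N$. Put
$$
 A=2p+3,\qquad \sigma=\min\Bigl(1,\frac\epsilon{2A}\Bigr),\qquad
 -\log(1-\alpha)=\frac{\kappa_0\sigma}4 .
$$
For large $n\in\mathcal N$ let $y=\delta c_n$, $L=L(y)$, $q=e^{-AL}$ and
$w_i=q^i/n$. Note that $L\to\infty$ and $L=o(n)$. Define
$$
 \lambda_i=\begin{cases}
 1+\min\{L,\ \log(\omega(w_i)/y)\},&\omega(w_i)\ge y,\\
 0,&\mbox{otherwise},\end{cases}
$$
and let $D$ be the corresponding function of Lemma \ref{lem:comb}, with
$K_i=(u/\alpha)(e^{\lambda_i}-1)$.

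We first bound $S=\sum_i\lambda_i$ from below. For $0\le t\le L$, let $j(t)$
be the number of $i\in\{1,\ldots,n\}$ with $\omega(w_i)\ge ye^t$. This
inequality is equivalent to $iAL+\log n\le H(ye^t)$. Hence
\begin{equation}
 S=j(0)+\int_0^Lj(t)\,dt,\qquad
 j(t)\ge\min\Bigl\{n,\ \frac{H(ye^t)-\log n}{AL}-1\Bigr\}.
 \label{eq:S}
\end{equation}
If $j(0)=n$, then $S\ge n$. Otherwise $j(t)<n$ for all $t$, so the minimum
equals its second entry and $S\ge\{\Phi(y)-\log n\}/A-L$. In both cases
$S\ge\sigma n$ for large $n\in\mathcal N$. In particular
$\max_i\lambda_i/S\le(1+L)/(\sigma n)\to0$.

Next we bound $D$. We have
$$
 K_i\le\frac{eu}\alpha\min\Bigl\{e^L,\ \frac{\omega(w_i)}y\Bigr\}.
$$
By Lemma \ref{lem:comb}, $D$ satisfies (\ref{eq:mod}) with the constant
$eu/(\alpha\delta)$, which does not depend on $n$. Moreover
$$
 \sup D=O(ye^L)=O(\sqrt y),\qquad \int D=O(e^{-(2p+2)L}).
$$
Put $m(x)=\log(2+|x|)$ if $p=0$, and $m(x)=|x|^p$ if $p>0$. On the support
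of $D$ we have $m(x)=O(e^{(2p+1)L})$ in both cases. Therefore
$\int mD\,dx\to0$.

We can thus choose $n_k\in\mathcal N$ increasing so fast that the supports
of the $D_k$ are disjoint, (\ref{eq:req}) holds, and
$\sum_k\int mD_k\,dx<\infty$. Since $\sum_kD_k=\sup_kD_k$, the kernel
(\ref{eq:g}) satisfies (\ref{eq:mod}). It also has $\int mg\,dx<\infty$, so
it belongs to $\cG(\omega,p)$ and satisfies (\ref{eq:cross}). Lemma
\ref{lem:assemble}(i) completes the proof.
\qed

\bigskip
\noindent{\bf Proof of Theorem \ref{thm:exponent}: }
Let $\omega$ be the modulus in the second row of Table \ref{tab}. Carry out
the preceding construction with $c_n=\exp(-n^\gamma\log n)$, $\delta=1$ and
$\alpha=1/2$. For large $n$ and $0\le t\le L$,
$$
 H(ye^t)\ge H(\sqrt y)=n\Bigl(\frac{\log n}2\Bigr)^{1/\gamma}.
$$
By (\ref{eq:S}), $S\ge\min\{nL,\ (H(\sqrt y)-\log n)/A-L\}$, and so
$S/n\to\infty$. The bounds on $D$ are unchanged. We obtain a positive
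$C^\infty$ kernel $g\in\cG(\omega,p)$, not depending on $M$, to which Lemma
\ref{lem:assemble}(ii) applies.

If $d>\gamma$, then $c_0\exp(-n^d)\le\exp(-n^\gamma\log n)$ for large $n$,
and the MLE fails at every $\theta_0$ of order $M$. If $0<d<\gamma$, then
$c_0\exp(-n^d)$ satisfies (\ref{eq:test}), and Theorem \ref{thm:main}(a)
gives strong consistency.
\qed

\bigskip
\noindent{\bf Proof of Theorem \ref{thm:tail}(b) and (c): }
Let $\varphi$ be the standard normal density, $\sigma=1$ and
$-\log(1-\alpha)=\kappa_0/4$. For (b) take all $\lambda_{k,i}=1$, so that
$S_k=n_k$. For (c) take all $\lambda_{k,i}=k$, so that $S_k=kn_k$.

Choose $n_k\ge2^k$ increasing so fast that $c_{n_k}\le1/6$, the intervals
$[1/(2c_{n_k}),3/c_{n_k}]$ are disjoint, and $c_{n_k}K\le2^{-k}$. In case
(c) require also that $V\ge e^k$ on the $k$-th interval. Then choose
$q_k\le1/6$ so small that $\int e^{x^2/4}D_k\,dx\le2^{-k-1}$, which is
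possible by Lemma \ref{lem:comb}(i). Now (\ref{eq:req}) holds.

The kernel (\ref{eq:g}) has $\int e^{x^2/4}g\,dx<\infty$ and
$|\log g(x)|=O(1+x^2)$, so it satisfies (\ref{eq:cross}). On its support,
$D_k(x)\le c_{n_k}K\le3K/x$. Here $K\le eu/\alpha$ in case (b) and
$K\le uV(x)/\alpha$ in case (c), which gives the stated tail bounds. The two
assertions follow from parts (i) and (ii) of Lemma \ref{lem:assemble}.
\qed

\end{document}
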